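# Exact Approximation Thresholds for Clausal Integer Programs under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clausal integer program maximises or minimises a non-negatively weighted sum of variables over $\{0,\dots,d\}$. Its constraints are disjunctions of inequalities $x\ge a$ and $x\le b$, with shapes taken from a fixed finite language. Jonsson and Nordh proved that each such problem is polynomial-time solvable or **APX**-hard. We ask for the best achievable approximation ratio, and identify it as the value of an explicit rounding game. If satisfiability for the language is in **P** and the value is finite, a polynomial-time algorithm attains it. Assuming the Unique Games Conjecture, every smaller constant ratio is **NP**-hard. The value can be computed to any precision. On three elements it has a closed form and is rational or infinite, while on six elements it can be irrational.

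## 1 Introduction

Logical conditions on integer variables are often written as clauses, such as $x\le 0\vee y\le 1\vee z\ge 3$. The signs and constants of a clause form its *pattern*, here $(-0,-1,+3)$. A finite set $L$ of patterns over $\{0,\dots,d\}$ defines two problems, MAX SOL$(\Gamma_L)$ and MIN SOL$(\Gamma_L)$. They ask for the optimum of a weighted sum of the variables subject to clauses with these patterns.

Creignou et al. [4] showed that the satisfiability problem for $L$ is in **P** or **NP**-complete. Jonsson and Nordh [9] showed that each optimisation problem is in **PO** or **APX**-hard. Their basic hard case is MAX SOL for $x\le0\vee y\le1$ over $\{0,1,2\}$, which they approximate within 2. They suggest sorting the hard cases into approximation classes. We ask for the numbers themselves. *What is the approximation threshold of a clausal language, and which numbers occur as thresholds?*

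Approximation classes are known for all Boolean languages [10] and for several families on larger domains [8]. Recent work on arbitrary unary costs studies when some constant ratio exists [5, 13]. The closest result on exact ratios is due to Kumar et al. [14]. Under Khot's Unique Games Conjecture (UGC) [11], they show that a linear programming relaxation is optimal, up to an arbitrarily small additive error, for covering and packing constraints of bounded arity. This covers MIN SOL when all literals are positive and MAX SOL when all are negative, and it expresses the threshold as an integrality gap. With both signs present, the solution set need not be monotone, implied clauses can be arbitrarily long, and deciding whether a clause is implied can be **coNP**-hard even when satisfiability is trivial.

We obtain the following results. Weights are non-negative throughout. The hardness statements assume the UGC, a proof of which has recently been announced [15].

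- For every clausal language with tractable satisfiability, both thresholds are the values of a rounding game whose strategies are described by linear inequalities read off from $L$ (Theorem 8). These values can be computed to any precision (Proposition 12).
- On $\{0,1,2\}$ there is a formula for every language (Corollary 14). The finite thresholds of MIN SOL are exactly the positive integers and the numbers $2k/3$ with $k\ge2$. The basic hard case of [9] has threshold $5/4$.
- For $d\ge2$, MAX SOL is in **PO** or **NP**-hard to approximate within any factor below $1+1/(2d(d-1))$. For MIN SOL the bound is $1+1/(2d-1)$. Both bounds are attained (Corollary 15).
- A language of five patterns over $\{0,\dots,5\}$ has MAX SOL threshold $(3576-\sqrt{30})/1440$ (Theorem 16).

Our main tool is a weighting of literals that never increases under resolution. It describes the available roundings, and it lets us compute the implied clauses that matter while ignoring those that may be hard to find. Rounding with random thresholds of constant sum goes back to Lovász's work on partite hypergraphs; see [1, 7]. Our reduction follows [14] in turning a fractional solution that is hard to round into a hard instance.

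Section 2 defines the game, and Section 3 develops the tools. Section 4 proves the general theorem, Section 5 evaluates the game, and Section 6 lists open questions. Three proofs are given in appendices.

## 2 Clausal programs and rounding

Fix $D=\{0,\dots,d\}$ with $d\ge1$. The literal $x\ge a$ has *type* $+a$, where $1\le a\le d$, and $x\le b$ has type $-b$, where $0\le b<d$. A *pattern* is a finite multiset of types, called its entries. A *clausal language* $L$ is a finite set of non-empty patterns, and $\Gamma_L$ is the corresponding set of relations. An *$L$-formula* is a conjunction of clauses with patterns in $L$; variables may repeat within a clause. CSP$(\Gamma_L)$ is the satisfiability problem for $L$-formulas.

An instance of MAX SOL$(\Gamma_L)$ or MIN SOL$(\Gamma_L)$ is an $L$-formula on variables $V$, together with weights $w:V\to\mathbb N$. As in [9], weight zero is allowed. The measure of a solution $s$ is $\sum_xw(x)s(x)$. We write $W=\sum_xw(x)$ and assume $W>0$.

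The substitution $x\mapsto d-x$ turns $+a$ into $-(d-a)$ and $-b$ into $+(d-b)$. It takes $L$ to its *mirror image* $\overline L$, and a solution of measure $m$ to one of measure $dW-m$. We can therefore work mostly with minimisation.

The types $+a$ and $-b$ *clash* if $b<a$. Two literals clash if they have the same variable and clashing types. A set of literals can be satisfied simultaneously if and only if no two of them clash. For a function $h$ on types, $h(P)$ denotes the sum of $h$ over the entries of $P$, with multiplicity.

**Definition 1.** Fix $f\in D$, called the *floor*. The types $+t$ with $t>f$ are *high*.

The *live* types form the least set that contains the high types and obeys the following rule: if some $P\in L$ has an entry clashing with $\tau$, and all entries of $P$ not clashing with $\tau$ are live, then $\tau$ is live. Let $L_f$ consist of the patterns in $L$ whose entries are all live.

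A *potential* is a function $h$ from types to non-negative reals such that every $P\in L_f$ satisfies
$$h(P)\le1,\qquad h(P)\le h(\tau)+h(\tau')\quad\text{whenever $\tau\in P$ and $\tau'$ clashes with $\tau$.}\tag{1}$$
A *strategy* is a pair $S=(f,\theta)$, where $\theta=(\theta_t)_{t>f}$ satisfies $0<\theta_t\le h(+t)$ for some potential $h$.

A strategy with floor $d$ always exists. The rule also has the following immediate consequence:
$$\text{if $\tau$ occurs in $L_f$, then every type that clashes with $\tau$ is live.}\tag{2}$$

A *profile* is a vector $p$ with $1\ge p_1\ge\dots\ge p_d\ge0$. It represents a fractional variable, with $p_t$ the probability of being at least $t$. Its value is $|p|=\sum_tp_t$. A strategy rounds $p$ to
$$S(p)=\max\bigl(\{f\}\cup\{t>f\mid p_t\ge\theta_t\}\bigr).$$
In the game, one player chooses a distribution of profiles and the other rounds it as cheaply as possible.

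**Definition 2.** For a probability distribution $\nu$ on profiles, put $|\nu|=\int|p|\,d\nu$ and $c_L(\nu)=\inf_S\int S(p)\,d\nu$, where $S$ ranges over the strategies for $L$. Let $\rho_{\min}(L)$ and $\rho_{\max}(L)$ be the least reals $\rho\ge1$ such that, respectively,
$$c_L(\nu)\le\rho\,|\nu|\qquad\text{and}\qquad d-|\nu|\le\rho\,\bigl(d-c_{\overline L}(\nu)\bigr)$$
for all $\nu$. If no such real exists, the value is $\infty$.

*Example 3.* Let $d=2$, $f=0$ and $L=\{(+2,+2),(-1,+1,+1)\}$. All types are live, and (1) gives $2h(+2)\le1$ and $2h(+1)\le h(+2)$. Hence $\theta_1\le1/4$. This reflects the fact that three $L$-clauses together can express $x_1\ge1\vee\dots\vee x_4\ge1$.

## 3 Methods

### 3.1 Resolution and definable patterns

Fix a floor $f$. Of two types with the same sign, the *stronger* is the one whose literal implies the other's. We first show that clauses outside $L_f$ can be ignored. The argument is a two-sided version of the retraction $x\mapsto\max(u,x)$ used in [9].

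**Lemma 4.** *Let $\varphi$ be an $L$-formula and let $r:V\to\{f,\dots,d\}$. If the $L_f$-clauses of $\varphi$ have a solution $s\le r$, then so does $\varphi$.*

*Proof.* A type stronger than a live type is live, since it is high or is witnessed by the same pattern. Hence there are $u,v\in D$ with $u\le f$ such that $+a$ is live exactly when $a>u$, and $-b$ exactly when $b<v$. By (2), every $+a$ occurring in $L_f$ has $a\le v$, and every $-b$ occurring in $L_f$ has $b\ge u$. Put $s'=\min(v,\max(u,s))$, so that $s'\le r$.

Suppose $u\le v$. Literals of $L_f$-clauses that hold under $s$ also hold under $s'$. Every literal whose type is not live holds under $s'$. Thus $s'$ satisfies $\varphi$.

Suppose $v<u$, so that $s'$ is constantly $v$. If $s'$ violates a clause with pattern $P$, then the negative entries of $P$ are live and its positive entries clash with $-v$. Since $-v$ is not live, $P$ has no positive entry. Then $P\in L_f$, and any entry $-b$ satisfies $u\le b<v$, a contradiction. □

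A non-empty pattern is *definable* if its relation is obtained from an $L$-formula by existentially quantifying some variables.

We use two operations on patterns; compare [4]. *Resolution* joins two patterns and removes a pair of clashing entries, one from each. *Contraction* deletes the stronger of two entries of the same sign, or one of two equal entries. Let $L_f^*$ be the closure of $L_f$ under these operations.

We regard clauses as sets of literals and resolve them on clashing literals. Merging equal literals is a contraction, so every clause derived from $L_f$-clauses has its pattern in $L_f^*$. We write $h(C)$ for the value of $h$ on the pattern of a clause $C$.

**Lemma 5.**

*(a) Every non-empty pattern in $L_f^*$ is definable.*

*(b) Every potential $h$ satisfies (1) on all of $L_f^*$. The result of a resolution or contraction in $L_f^*$ has $h$-value at most that of each premise.*

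*(c) If a set of clauses has no solution $s\le r$, then resolution derives from it a clause, possibly empty, whose literals all have the form $x\ge t$ with $t>r(x)$.*

*Proof.* (a) Contraction identifies two variables. For resolution, place one quantified variable in the two clashing positions. It can satisfy either literal, but not both.

(b) We use induction. Contraction is immediate. The resolvent of $P$ and $P'$ on $\tau,\tau'$ has value $h(P)+h(P')-h(\tau)-h(\tau')$, which by (1) is at most both $h(P)$ and $h(P')$. Each of its entries comes from a premise, so it inherits (1).

(c) Delete all literals $x\ge t$ with $t>r(x)$. The remaining clauses are unsatisfiable, since a solution $s$ would give the solution $\min(s,r)$. Treat each literal as a Boolean variable, and add a binary negative clause for each clashing pair. Positive hyperresolution is refutation complete [16], and on this system it is exactly our resolution rule. So the empty clause can be derived. Now restore the deleted literals along the derivation. □

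Let $\mathcal Q_f$ be the set of definable patterns whose entries are all high. For $Q=(+t_1,\dots,+t_k)$, write $\theta(Q)=\sum_i\theta_{t_i}$.

**Lemma 6.** *A pair $(f,\theta)$ with all $\theta_t>0$ is a strategy if and only if $\theta(Q)\le1$ for every $Q\in\mathcal Q_f$. Moreover, every $Q\in\mathcal Q_f$ is a sub-multiset of a pattern in $L_f^*$.*

*Proof.* Let $\varphi$ define $Q=(+t_1,\dots,+t_k)\in\mathcal Q_f$ on the variables $x_1,\dots,x_k$. Put $r(x_i)=t_i-1$, and $r=d$ elsewhere. Then $\varphi$ has no solution below $r$. By Lemmas 4 and 5(c), its $L_f$-clauses derive a clause $C$ consisting of literals $x_i\ge t$ with $t\ge t_i$. For each $i$, some solution of $\varphi$ has $x_i=t_i$ and $x_j=0$ for $j\ne i$. So $C$ contains $x_i\ge t_i$. This proves the last statement. By Lemma 5(b), it also gives $\theta(Q)\le h(C)\le1$ for every strategy.

Conversely, assume $\theta(Q)\le1$ on $\mathcal Q_f$. A *completion* of a type $\tau$ is a multiset $R$ of high types such that either $R=(\tau)$, or $R$ together with one entry clashing with $\tau$ belongs to $L_f^*$. By resolution, replacing an entry by one of its completions preserves membership in $L_f^*$.

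Every type $\tau$ occurring in $L_f$ has a completion. We prove this by induction on the order in which types become live. It is clear if $\tau$ is high. Otherwise, let $P$ be the pattern that made $\tau$ live. By (2), $P\in L_f$. Contract the entries of $P$ that clash with $\tau$ to a single entry. The other entries became live earlier and can be replaced by completions. This gives a completion of $\tau$.

Choose $H\ge1$ with $H\ge\theta_t$ for all $t$. Let $h(\tau)$ be the minimum of $H$ and the supremum of $\theta(R)$ over the completions $R$ of $\tau$, with $\sup\emptyset=0$. Then $h(+t)\ge\theta_t$ for $t>f$.

Let $P\in L_f$. Completing all its entries gives the empty pattern or a member of $\mathcal Q_f$, so $h(P)\le1$. Completing all entries except one copy of $\tau$ gives a completion of every $\tau'$ that clashes with $\tau$. Hence $h(\tau')\ge h(P)-h(\tau)$, and $h$ is a potential. □

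### 3.2 Unique games

A *unique game* is a bipartite multigraph with sides $A$ and $B$, and a permutation $\pi_e$ of $\{1,\dots,R\}$ for each edge $e$. A labelling $\lambda$ satisfies $e=(u,v)\in A\times B$ if $\lambda(v)=\pi_e(\lambda(u))$.

Khot and Regev [12] showed that the UGC implies the following. For every $\eta>0$ there is an $R$ such that, for games in which all vertices of $B$ have the same degree, it is **NP**-hard to distinguish between these cases:

- some labelling satisfies all edges at a $1-\eta$ fraction of the vertices of $B$;
- no labelling satisfies an $\eta$ fraction of the edges.

We use the conjecture only through the next lemma, an ordered variant of a theorem of Bansal and Khot [2]. It is proved in Appendix A.

**Lemma 7.** *Assume the UGC, and let $N\ge2$ and $\delta>0$. Given a finite set $X$ and a collection of tuples $(x_j)_{j\in\mathbb Z_N}$ over $X$, it is **NP**-hard to distinguish between the following cases.*

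*Yes: At least a $1-\delta$ fraction of $X$ can be coloured with elements of $\mathbb Z_N$ so that, within each tuple, $\mathrm{col}(x_j)-j$ is the same for all coloured $x_j$.*

*No: Every subset of $X$ of density at least $\delta$ contains a tuple.*

## 4 Approximability of MIN SOL and MAX SOL

If CSP$(\Gamma_L)$ is not in **P**, it is **NP**-complete [4], and even feasible solutions are hard to find. The following theorem settles the remaining languages.

**Theorem 8.** *Let $L$ be a clausal language.*

*(a) If* CSP$(\Gamma_L)$ *is in **P**, then* MIN SOL$(\Gamma_L)$ *and* MAX SOL$(\Gamma_L)$ *have deterministic polynomial-time algorithms with ratios $\rho_{\min}(L)$ and $\rho_{\max}(L)$, respectively, whenever these are finite.*

*(b) Assuming the UGC, they are **NP**-hard to approximate within any constant smaller than $\rho_{\min}(L)$ and $\rho_{\max}(L)$, respectively.*

Section 4.1 gives the algorithm and Section 4.2 the reduction. They are combined in Section 4.3.

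### 4.1 Approximation algorithm

Above a floor that admits a strategy, a satisfiable formula can be replaced by a purely positive one.

**Lemma 9.** *Suppose that a strategy with floor $f$ exists. From a satisfiable $L$-formula $\varphi$, one can compute in polynomial time a set $\varphi_f$ of clauses implied by $\varphi$, with patterns in $\mathcal Q_f$, such that the following holds. An assignment $r:V\to\{f,\dots,d\}$ satisfies $\varphi_f$ if and only if $\varphi$ has a solution $s\le r$.*

*Proof.* Fix a potential $h$ that is positive on the high types. Call a literal *warm* if its type has positive $h$-value, and *cold* otherwise. Let $\psi$ be the set of $L_f$-clauses of $\varphi$ that contain a warm literal. Close $\psi$ under two kinds of resolution step:

- resolve two clauses that have no cold literals;
- delete a cold literal that clashes with a unit clause already obtained.

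Let $\chi$ be the set of clauses in the closure that have no cold literals. By Lemma 5(b), they have $h$-value at most 1, and hence bounded length. All other clauses in the closure are subclauses of members of $\psi$. So the closure can be computed in polynomial time.

Let $\varphi_f$ consist of the clauses of $\chi$ whose literals are all high. They are implied by $\varphi$ and are therefore non-empty. Their patterns lie in $\mathcal Q_f$ by Lemma 5(a). As they are positive, they hold for every $r$ above a solution of $\varphi$.

Conversely, let $r\ge f$ satisfy $\varphi_f$. The set $\chi$ is closed under resolution, so by Lemma 5(c) it has a solution $s\le r$. Consider the following literals:

1. the literals occurring in $\chi$ that hold under $s$;
2. the bounds $x\le r(x)$;
3. the cold literals occurring in $\psi$ that clash with no unit clause of $\chi$.

We claim that no two of them clash. Those of the first two kinds all hold under $s$, so let $\ell$ be of the third kind. Applying (1) to a clause of $\psi$ containing $\ell$ shows that every literal clashing with $\ell$ is warm. Thus $\ell$ clashes with nothing of the third kind. Since $\ell$ is not high and $r\ge f$, it clashes with no bound. Finally, if $\ell$ clashes with $\ell'\in C\in\chi$, then (1) gives $h(C)\le h(\ell')$. This makes $C$ a unit clause, contrary to the choice of $\ell$.

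Hence some assignment below $r$ satisfies all these literals. It satisfies $\psi$, since each clause of $\psi$ has a literal of the third kind or a subclause in $\chi$.

Now suppose that the $L_f$-clauses of $\varphi$ have no solution below $r$. By Lemma 5(c), they derive a clause $C$ of high literals that fails everywhere below $r$. As $\varphi$ is satisfiable, $C$ is non-empty, so $h(C)>0$. By Lemma 5(b), every clause used in deriving $C$ has positive $h$-value. Thus $C$ follows from $\psi$ alone, a contradiction. Lemma 4 completes the proof. □

**Lemma 10.** *Suppose that* CSP$(\Gamma_L)$ *is in **P**. Given a satisfiable instance of* MIN SOL$(\Gamma_L)$*, one can find in polynomial time a solution of measure at most $W c_L(\nu)$, for some $\nu$ with $W|\nu|\le\mathrm{OPT}$.*

*Proof.* Compute $\varphi_f$ for every floor $f$ that admits a strategy. Minimise $\sum_xw(x)|p^x|$ over profiles $p^x$, subject to
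$$\sum_{(x\ge t)\in C}p^x_t\ge1\qquad\text{for all these $f$ and all $C\in\varphi_f$.}$$
This linear program is a relaxation of the instance. Take an optimal solution, and let $\nu$ be the distribution of $p^x$ when $x$ is drawn with probability $w(x)/W$. Then $W|\nu|\le\mathrm{OPT}$.

For any strategy $S=(f,\theta)$, the assignment $r(x)=S(p^x)$ satisfies $\varphi_f$. Indeed, the thresholds in a clause sum to at most 1 by Lemma 6, so some literal has $p^x_t\ge\theta_t$.

Every such $r$ is obtained by choosing $f$ and taking each threshold from $\{p^x_t\mid x\in V\}\cup\{2\}$. There are polynomially many choices. Among those whose assignment satisfies the corresponding $\varphi_f$, take the cheapest. Its measure is at most $Wc_L(\nu)$, and by Lemma 9 there is a solution below it.

It remains to find that solution. By Lemma 9 and our hypothesis, satisfiability for $L\cup\{(-b)\mid f\le b<d\}$ is in **P**. For a finite constraint language, polynomial-time decision implies polynomial-time search [3]. □

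### 4.2 Hardness result

**Lemma 11.** *Assume the UGC. For every $\nu$ and $\varepsilon>0$, it is **NP**-hard to distinguish satisfiable instances of* MIN SOL$(\Gamma_L)$ *with $\mathrm{OPT}\le(|\nu|+\varepsilon)W$ from those with $\mathrm{OPT}\ge(c_L(\nu)-\varepsilon)W$, provided $|\nu|+\varepsilon<c_L(\nu)-\varepsilon$.*

*Proof.* Fix an integer $N\ge\max(2,3d/\varepsilon)$. Put $n(p)=(\lfloor Np_t\rfloor+1)_t$, and let $G$ be the finite set of all such vectors. Choose a rational distribution $\omega$ on $G$ within $\ell_1$-distance $1/N$ of the distribution of $n(p)$ under $\nu$.

Let $\mathcal F$ be a finite set of definable positive patterns, chosen as follows. For each $f$, include all members of $\mathcal Q_f$ of length less than $N$, and one member of length at least $N$ if there is one.

Take an instance of Lemma 7 with $\delta=1/(N(d+1)^{|G|})$. Our variables are the pairs $(x,n)\in X\times G$, with integer weights proportional to $\omega(n)$. Consider each tuple $(x_j)$, each $(+t_1,\dots,+t_k)\in\mathcal F$, and each choice of $n^1,\dots,n^k\in G$ with $\sum_in^i_{t_i}\ge N$. Impose the clause
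$$\bigvee_{i=1}^k\ (x_{-s_i},n^i)\ge t_i,\qquad\text{where }s_i=\sum_{l<i}n^l_{t_l}.$$
The constant assignment $d$ satisfies these clauses. Replacing each clause by its definition, with fresh auxiliary variables of weight zero, gives an instance of MIN SOL$(\Gamma_L)$ with the same optimum.

In the Yes case, represent colours by $0,\dots,N-1$. Give $(x,n)$ the value $|\{t\mid\mathrm{col}(x)<n_t\}|$ if $x$ is coloured, and $d$ otherwise. A clause involving an uncoloured element holds. In any other clause, there is a $\gamma\in\{0,\dots,N-1\}$ with $\mathrm{col}(x_{-s_i})\equiv\gamma-s_i$ for all $i$. Some $i$ has $s_i\le\gamma<s_i+n^i_{t_i}$, and the $i$th literal then holds.

Adding a constant to all colours preserves feasibility. Averaged over this constant, a coloured variable $(x,n(p))$ has value at most $|p|+d/N$. The uncoloured elements and the error in $\omega$ each add at most $d/N$. Thus $\mathrm{OPT}\le(|\nu|+3d/N)W$.

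In the No case, take any solution. It associates with each $x$ a function $r_x:G\to D$, where $r_x(n)$ is the value of $(x,n)$. Call a function *popular* if it equals $r_x$ for at least a $\delta$ fraction of $X$. All but a $1/N$ fraction of the elements have a popular function.

Let $r$ be popular. Put $f=\min r$ and
$$\theta_t=\max\{n_t/N\mid r(n)<t\}\qquad(t>f).$$
Some tuple consists entirely of elements with function $r$. Hence every $Q\in\mathcal F\cap\mathcal Q_f$ has $\theta(Q)<1$, since otherwise the vectors attaining the maxima give a violated clause on that tuple. As $\theta_t\ge1/N$, all these patterns have length less than $N$. By the choice of $\mathcal F$, it follows that $\mathcal Q_f\subseteq\mathcal F$. So $S=(f,\theta)$ is a strategy by Lemma 6.

If $t>r(n(p))$, then $p_t<n_t(p)/N\le\theta_t$. Therefore $S(p)\le r(n(p))$, and $\sum_n\omega(n)r(n)\ge c_L(\nu)-d/N$. Averaging over $x$ gives $\mathrm{OPT}\ge(c_L(\nu)-2d/N)W$. □

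### 4.3 Proof of Theorem 8

*Proof.* For MIN SOL, Lemma 10 gives a solution of measure at most
$$Wc_L(\nu)\le\rho_{\min}(L)\,W|\nu|\le\rho_{\min}(L)\,\mathrm{OPT}.$$
For MAX SOL, apply the lemma to the mirrored instance. Mirroring back gives a solution of measure at least $W(d-c_{\overline L}(\nu))$, while the optimum is at most $W(d-|\nu|)$. This proves (a).

If $1\le\rho<\rho_{\min}(L)$, then some $\nu$ and $\varepsilon>0$ satisfy $c_L(\nu)-\varepsilon>\rho(|\nu|+\varepsilon)$. A $\rho$-approximation would separate the two cases of Lemma 11. If $1\le\rho<\rho_{\max}(L)$, choose $\nu$ and $\varepsilon$ with $d-|\nu|-\varepsilon>\rho(d-c_{\overline L}(\nu)+\varepsilon)$, and mirror the instances that Lemma 11 gives for $\overline L$. This proves (b). □

The game is infinite, but it can be discretised with an explicit error bound. Appendix B proves the following.

**Proposition 12.** *Given $d$, $L$ and a rational $\varepsilon>0$, one can decide whether each of $\rho_{\min}(L)$ and $\rho_{\max}(L)$ is finite and, if so, compute it to within $\varepsilon$.*

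## 5 Explicit thresholds

The game can be solved when the definable positive patterns use at most two types. We read $1/\infty$ as $0$. Let $e_t$ be the profile whose first $t$ entries are 1 and whose other entries are 0.

**Theorem 13.** *Let $1\le a\le b\le d$, and suppose that the patterns in $\mathcal Q_0$ use only $+a$ and $+b$. Let $I$, $J$ and $K$ be the suprema, over $\mathcal Q_0$, of the number of entries $+a$, the number of entries $+b$, and the length. Then*
$$\rho_{\min}(L)=\kappa:=\max\Bigl\{1,\ I,\ J,\ \frac{b}{2b-a}\,K\Bigr\}.$$
*If also $a<d$ and $\mathcal Q_a$ has no pattern of length at least two, then*
$$\rho_{\max}(\overline L)=\frac{d-a/\kappa}{d-a}.$$

*Proof.* Put $\lambda=b/(2b-a)$. We begin with the lower bounds. Let $Q\in\mathcal Q_0$ have $i$ entries $+a$, $j$ entries $+b$ and length $k$. Consider these distributions:

- $e_a/i$ with probability 1, if $i>0$;
- $e_b/j$ with probability $a/b$ and the zero profile otherwise, if $j>0$;
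- $e_b/k$ with probability $a/b$ and $e_a/k$ otherwise.

Their values $|\nu|$ are $a/i$, $a/j$ and $a/(\lambda k)$. A strategy with floor at least $a$ has cost at least $a$ on each. By Lemma 6, a strategy with a lower floor has $\theta_a\le1/i$, $\theta_b\le1/j$ and $\min(\theta_a,\theta_b)\le1/k$, so it too has cost at least $a$. Thus $c_L(\nu)\ge a$ in all three cases, which gives both lower bounds.

For finite $\kappa$, we construct a random strategy with floor 0 such that
$$\mathbb E\,S(p)\le\kappa|p|\qquad\text{for all }p.\tag{3}$$
Set $\theta_t=2$ for $t\notin\{a,b\}$. If $a=b$, take $\theta_a=1/\kappa$. Otherwise, let $g$ be the piecewise linear function through $(0,1)$, $(\lambda,\lambda)$ and $(1,0)$. Choose $U$ uniformly from $(0,1)$ and put $(\theta_a,\theta_b)=(U,g(U))/\kappa$. The three points, divided by $\kappa$, satisfy every inequality $\theta(Q)\le1$. By convexity and Lemma 6, we obtain a strategy.

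Write $y=\kappa p_b$. Since $g$ is its own inverse, $\Pr[\theta_b\le p_b]=1-g(y)$ for $y\le1$. If $y\le\lambda$, this probability is $y(b-a)/b$, and
$$\mathbb E\,S(p)\le a\kappa p_a+(b-a)\kappa p_b\le\kappa|p|.$$
If $\lambda<y\le1$, then $\mathbb E\,S(p)\le a+(b-a)(1-g(y))=by\le\kappa|p|$. If $y>1$, then $S(p)\le b<by\le\kappa|p|$. This proves (3) and the first formula.

For the second formula, put $\sigma=(d-a)/(d-a/\kappa)$. With probability $\sigma/\kappa$, use the random strategy above. Otherwise use floor $a$, with $\theta_b=1$ if $b>a$ and all other thresholds equal to 2. This is a strategy by the hypothesis on $\mathcal Q_a$. If $p_b<1$, then
$$\mathbb E\,S(p)\le\sigma|p|+a(1-\sigma/\kappa)=\sigma|p|+(1-\sigma)d.$$
If $p_b=1$, the same bound follows from $S(p)\le b\le|p|\le d$. Hence $d-c_L(\nu)\ge\sigma(d-|\nu|)$ for all $\nu$. □

On any domain, $\rho_{\max}(L)=\infty$ if $(-0,-0)$ is definable from $L$. Indeed, every strategy for $\overline L$ then rounds $e_d/2$ to $d$. Together with Theorem 13, this covers every language on three elements.

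**Corollary 14.** *Let $D=\{0,1,2\}$, and define $I,J,K$ as above with $a=1$ and $b=2$. Then*
$$\rho_{\min}(L)=\max\{1,I,J,2K/3\},\qquad
\rho_{\max}(L)=\begin{cases}\infty&\text{if $(-0,-0)$ is definable,}\\ 2-1/\rho_{\min}(\overline L)&\text{otherwise.}\end{cases}$$
*The values of $\rho_{\min}$ are exactly the positive integers, the numbers $2k/3$ with $k\ge2$, and $\infty$. The values of $\rho_{\max}$ are $\infty$ and the numbers $2-1/\kappa$ for $\kappa$ in this list. All are attained by languages with tractable satisfiability.*

*Proof.* A longer pattern consisting of entries $-0$ contracts to $(-0,-0)$, so the formulas follow from Theorem 13 and the observation above.

If $L$ is a single positive pattern $P$, then every member of $\mathcal Q_0$ is a sub-multiset of $P$, by Lemma 6. Taking $k$ entries $+1$ gives the value $k$. Taking $\lceil k/2\rceil$ entries $+1$ and $\lfloor k/2\rfloor$ entries $+2$ gives $2k/3$. The language $\{(+1),(-0,+1,+1)\}$ gives $\infty$.

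The constant assignment 1 satisfies all these languages, so their mirror images do not define $(-0,-0)$ and attain the values $2-1/\kappa$. Finally, $\{(-0,-0)\}$ has $\rho_{\max}=\infty$. □

We can now measure the gap in the dichotomy of [9].

**Corollary 15.** *Let $d\ge2$. For single binary patterns with $a\le b$ and $b\ge1$,*
$$\rho_{\min}(\{(+a,+b)\})=\frac{2b}{2b-a},\qquad\rho_{\max}(\{(-a,-b)\})=1+\frac{(d-b)^2}{2b(d-a)}.$$
*Assuming the UGC, every* MAX SOL$(\Gamma_L)$ *is in **PO** or **NP**-hard to approximate within any factor below $1+1/(2d(d-1))$. The same holds for* MIN SOL$(\Gamma_L)$ *with $1+1/(2d-1)$. These bounds are the thresholds of $(-0,-(d-1))$ and $(+1,+d)$, respectively.*

*Proof.* The formulas are Theorem 13 applied to $(+a,+b)$ and to $(+(d-b),+(d-a))$. The proof of Theorem 9 in [9] shows that either MAX SOL$(\Gamma_L)$ is in **PO** or a negative pattern of length at least two is definable. In the latter case, contraction gives a definable pattern $(-a,-b)$. By Lemma 6, $\rho_{\max}(L)$ is at least the value for this pattern alone. That value is least for $(-0,-(d-1))$, and Theorem 8(b) applies. The mirrored argument handles MIN SOL. □

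For $d=2$, the pattern $(-0,-1)$ thus has threshold $5/4$. Every finite value found so far is rational, but this fails in general.

**Theorem 16.** *Let $D=\{0,\dots,5\}$. Let $L$ consist of $(+4,-3,-3)$ and the four negative patterns in which the types $-2,-1,-0$ have multiplicities*
$$(9,18,30),\qquad(12,0,40),\qquad(24,48,0),\qquad(72,0,0).$$
*Then every $L$-formula is satisfiable, and*
$$\rho_{\max}(L)=\frac{3576-\sqrt{30}}{1440}\approx2.4795.$$

The proof is in Appendix C. The optimal random strategy couples three thresholds so that a weighted sum of them is constant. Matching their expectations to this constant gives a quadratic equation.

## 6 Conclusions and Open Questions

Assuming the UGC, we have determined the approximation thresholds of MAX SOL and MIN SOL, with non-negative weights, for every clausal language with tractable satisfiability. They are attained by bounded-width resolution followed by threshold rounding of a linear program.

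Finite thresholds are rational on three elements and can be irrational on six. We do not know what happens on four or five elements, whether $\rho_{\min}$ can be irrational, or whether a threshold can be transcendental. Our reduction uses auxiliary variables of weight zero, so the unweighted problems may have smaller thresholds. Objective functions with weights of both signs, also studied in [9], are not covered by our method.

## A Proof of Lemma 7

We use the following consequence of Dinur, Mossel and Regev [6, Theorem 3.1]. Let $T$ be a symmetric, irreducible and aperiodic Markov chain on a finite set $\Omega$. For every $\alpha>0$ there are $\gamma>0$ and $k$, independent of $R$, with this property. If two subsets of $\Omega^R$ have density at least $\alpha$ and $T^{\otimes R}$ has no transition between them, then some coordinate has degree-$k$ influence at least $\gamma$ on both indicator functions. An indicator function has at most $k/\gamma$ coordinates with such influence.

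Choose an integer $m\ge2/\delta$ and let $\Omega=\mathbb Z_N\times\mathbb Z_m$. An element is *blank* if its second component is 0. With probability $1/2$, the chain $T$ resamples the second component. Otherwise it resamples the first component if the element is blank, and stays put if it is not. This chain is symmetric, irreducible and aperiodic. A transition that ends at a non-blank element preserves the first component.

Take $\gamma$ and $k$ for $\alpha=\min(\delta/2,1/N)$. Start from a unique game with $\eta<\min\{\delta/2,(\delta/2)(\gamma/k)^2\}$, and put $X=B\times\Omega^R$.

Say that $(v,y)\in X$ is *near* $(u,z)\in A\times\Omega^R$ if some edge $e=(u,v)$ has $T(z_i,y_{\pi_e(i)})>0$ for all $i$. Let $z+j$ be obtained by adding $j$ to the first component of every $z_i$. Include the tuple $(x_j)_{j\in\mathbb Z_N}$ whenever there are $u$ and $z$ such that each $x_j$ is near $(u,z+j)$. The construction has polynomial size.

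Suppose that $\lambda$ satisfies all edges at a set $B'\subseteq B$ of density at least $1-\eta$. If $v\in B'$ and $y_{\lambda(v)}$ is not blank, colour $(v,y)$ with the first component of $y_{\lambda(v)}$. At most an $\eta+1/m\le\delta$ fraction of $X$ is uncoloured. In a tuple arising from $(u,z)$, each coloured $x_j$ has as its colour $j$ plus the first component of $z_{\lambda(u)}$. This is the Yes case.

Now suppose that $Y\subseteq X$ has density at least $\delta$ and contains no tuple. Let $Z_u$ be the set of $z$ such that no member of $Y$ is near $(u,z)$. It has density at least $1/N$. Otherwise a union bound gives a $z$ with $z+j\notin Z_u$ for all $j$, and hence a tuple in $Y$.

For at least a $\delta/2$ fraction of the vertices $v\in B$, the set $Y_v=\{y\mid(v,y)\in Y\}$ has density at least $\delta/2$. Let $e=(u,v)$ be an edge at such a vertex. After permuting coordinates by $\pi_e$, there is no transition between $Z_u$ and $Y_v$. So for some $i$, coordinate $i$ is influential for $Z_u$ and coordinate $\pi_e(i)$ is influential for $Y_v$.

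Label each vertex with a random influential coordinate of its set, if there is one. In expectation, this satisfies at least a $(\delta/2)(\gamma/k)^2>\eta$ fraction of the edges. Games with no such labelling therefore give the No case. □

## B Proof of Proposition 12

Let $\rho$ be either value. Let $\rho^{(N)}\le\rho$ be the value obtained when $\nu$ is restricted to profiles whose entries are multiples of $1/N$. On these profiles, a strategy is determined by $f$ and the numbers $\min(N+1,\lceil N\theta_t\rceil)$. Whether given numbers occur is a linear feasibility problem, by (1). So $\rho^{(N)}$ can be computed by linear programming. It remains to decide finiteness and bound the error.

*Minimisation.* If no strategy has floor 0, the zero profile shows that $\rho=\infty$. Otherwise, find an integer $K$ such that the thresholds $\theta_t=1/K$ form a strategy with floor 0. Then $\rho\le K$, and every member of $\mathcal Q_0$ has length at most $K$.

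Put $p^*_t=\min(1,\lfloor(N+K)p_t\rfloor/N)$, and let $\nu^*$ be the image of $\nu$. Given a strategy $S=(f,\theta)$, set $\theta'_t=(N\theta_t+1)/(N+K)$ if $\theta_t\le1$, and $\theta'_t=2$ otherwise. By Lemma 6, $S'=(f,\theta')$ is a strategy. Since $p_t\ge\theta'_t$ implies $p_t^*\ge\theta_t$, we have $S'(p)\le S(p^*)$. Hence
$$c_L(\nu)\le c_L(\nu^*)\le\rho^{(N)}(1+K/N)|\nu|,$$
and $\rho\le\rho^{(N)}+K^2/N$.

*Maximisation.* Test whether floor $d-1$ with $\theta_d=1$ is a strategy for $\overline L$. If it is not, Lemma 6 and contraction show that $(-0,-0)$ is definable from $L$, so $\rho=\infty$.

Otherwise, this strategy rounds every profile except $e_d$ to $d-1$. The profile $e_d$ contributes nothing to $d-|\nu|$, so in Definition 2 it suffices to consider distributions that give it probability zero. These satisfy $d-c_{\overline L}(\nu)\ge1$, and hence $\rho\le d$. Rounding all entries up to multiples of $1/N$ does not decrease $c_{\overline L}(\nu)$, and it increases $|\nu|$ by at most $d/N$. Therefore $\rho\le\rho^{(N)}+d/N$. □

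## C Proof of Theorem 16

The constant assignment 2 satisfies every $L$-formula. The mirror image $M=\overline L$ consists of $(-1,+2,+2)$ and four positive patterns with the stated multiplicities of $+3,+4,+5$.

### C.1 The strategies

Repeated resolution with $(-1,+2,+2)$ gives arbitrarily long positive patterns without the entry $+1$. By Lemma 6, no strategy has floor 0 or 1. The constant assignment 3 satisfies every $M$-formula, so $\mathcal Q_3$ is empty. Thus some strategy rounds every profile to 3.

For floor 2, the type $+2$ is not live, and $M_2$ consists of the four positive patterns. Setting $h=1$ on negative types shows that a positive $\theta$ is a strategy exactly when these four patterns have $\theta$-value at most 1. Together, the four inequalities say that
$$72\theta_3+\max(0,144\theta_4-2)+\max(0,240\theta_5-5)\le1.$$
Define
$$q_3(y)=\frac y{72},\qquad q_4(y)=\frac{y+2}{144},\qquad q_5(y)=\frac{y+5}{240}.$$
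The strategies with floor 2 are then the positive $\theta$ with $\theta_t\le q_t(y_t)$ for some non-negative $y_3,y_4,y_5$ summing to 1. Note that $q_3(1)=q_4(0)$ and $q_4(1)=q_5(0)$.

### C.2 Upper bound

Let $z=(24+\sqrt{30})/30\approx0.9826$, a root of $150z^2-240z+91=0$, and let $\zeta=z/24$. The claimed value is $(5-\zeta)/2$.

Put $F_t(y)=t\,q_t(y)/\zeta-(t-3)$, that is,
$$F_3(y)=\frac yz,\qquad F_4(y)=\frac{2(y+2)}{3z}-1,\qquad F_5(y)=\frac{y+5}{2z}-2.$$
These are distribution functions on $[0,\ell_t]$, where $\ell_3=z$, $\ell_4=3z-2$ and $\ell_5=6z-5$. Each has constant density, and the last two also have an atom at 0. By the choice of $z$, their means sum to
$$\frac z2+\frac{(3z-2)^2}{3z}+\frac{(6z-5)^2}{4z}=1.$$

Wang and Wang [17] proved the following. Distributions with non-increasing densities on supports $[0,\ell_i]$, and with means summing to $\mu$, can be coupled to have constant sum if and only if
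$$\max_i\ell_i\le\mu\le\sum_i\ell_i-\max_i\ell_i.$$
Here both inequalities are strict. We may therefore spread each atom uniformly over $[0,\varepsilon]$, apply the theorem, and take a weak limit point as $\varepsilon\to0$. This gives random variables $Y_t$ with distribution functions $F_t$ and $Y_3+Y_4+Y_5=1$. Almost surely $Y_3>0$, so $\theta_t=q_t(Y_t)$ defines a random strategy $S$ with floor 2.

Given a profile $p$, let $t\in\{3,4,5\}$ be the largest index with $p_t\ge q_t(0)$. The thresholds below $t$ are always met, and those above $t$ never are. Thus
$$\mathbb E\,S(p)-2=t-3+\Pr[\theta_t\le p_t]\le tp_t/\zeta\le|p|/\zeta.\tag{4}$$
Equality holds when $p=q_t(y)e_t$ with $0\le y\le\ell_t$.

It follows that $c_M(\nu)\le\min(3,2+|\nu|/\zeta)$ for every $\nu$. This implies
$$5-|\nu|\le\frac{5-\zeta}{2}\,\bigl(5-c_M(\nu)\bigr).$$
For $|\nu|\ge\zeta$ the implication is immediate. For $0\le|\nu|\le\zeta$, the required inequality is linear in $|\nu|$ and holds at both endpoints.

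### C.3 Lower bound

Let $\nu_0$ be the sum, over $t=3,4,5$, of the images of Lebesgue measure on $[0,\ell_t]$ under $y\mapsto q_t(y)e_t$. A strategy with floor 2 and $\theta_t\le q_t(y_t)$, where $y_3+y_4+y_5=1$, satisfies
$$\int(S(p)-2)\,d\nu_0\ \ge\ \sum_t\bigl((t-3)\ell_t+\ell_t-y_t\bigr)=\ell_3+2\ell_4+3\ell_5-1=:\Phi.$$
Equality holds almost surely for the random strategy of Section C.2. The equality case of (4) therefore gives $\int|p|\,d\nu_0=\zeta\Phi$.

The total mass of $\nu_0$ is $\ell_3+\ell_4+\ell_5<\Phi$. Let $\nu$ be $\nu_0/\Phi$ with the remaining probability placed on the zero profile. Then $|\nu|=\zeta$. Every strategy has cost at least 3 on $\nu$, by the displayed inequality for floor 2 and trivially for higher floors. Hence
$$\rho_{\max}(L)\ge\frac{5-\zeta}{2}=\frac{3576-\sqrt{30}}{1440},$$
which matches the upper bound. □
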